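\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bB}{\mathbb B}
\newcommand{\bV}{\mathbb V}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\bH}{\boldsymbol H}

\title{Unstable solutions of variational PDEs with neural network discretizations: quasi-optimal zeros and the Gauss-Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for the deep Ritz method use the fact that the exact solution minimizes the energy. They do not cover indefinite problems or unstable solutions of nonlinear equations, although a Gauss-Newton method needs only a zero of the gradient. For linear trial spaces, such zeros are supplied by the theorems of Schatz and of Brezzi, Rappaz and Raviart.

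We prove a counterpart for neural networks, with exact integration and arbitrarily small weight decay. Near a nondegenerate solution of any Morse index, the loss of a sufficiently wide, fully trained network of any fixed depth has a critical point of the same index, up to nullity. Its error is at most $1+\eta$ times the best approximation error, apart from terms that vanish with the weight decay. The result allows a bounded number of extra neurons. It holds for all nearby values of the zeroth-order coefficient outside a set of measure $\eta$, with the source adjusted to keep the solution fixed. We also prove that a safeguarded Gauss-Newton method is stable in a neighborhood of the solution whose radius does not depend on the network, and that it converges linearly for almost every center of the weight decay. This second result excludes no coefficient, but it assumes a resolution condition, which we verify in three settings.
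\end{abstract}

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations \cite{EY,RPK,Xu}, and Gauss-Newton methods can train them to much higher accuracy than gradient descent \cite{HHJ,MZ}. A model problem is
\begin{equation}\label{pde}
-\Delta v+cv=g(v)+f\ \text{ in }\Omega,\qquad \frac{\partial v}{\partial n}=0\ \text{ on }\partial\Omega,
\end{equation}
whose solutions are the critical points of
\begin{equation}\label{energy}
\cJ(w)=\int_\Omega\Big(\frac12|\nabla w|^2+\frac c2w^2-G(w)-fw\Big)dx,\qquad G'=g.
\end{equation}
Many solutions of interest are saddle points of $\cJ$. Examples are solutions of the Helmholtz equation, transition states and excited states. A network $u_\theta$ can be used for \eqref{pde} in three ways.
\begin{itemize}
\item \textbf{Minimizing the energy.} This is the deep Ritz method \cite{EY}. Minimality gives estimates of C\'ea type \cite{Xu,SHJHX,MB,CH}, but only for solutions that are minimizers.
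\item \textbf{Minimizing a residual.} This reaches saddle points \cite{RPK,CDG}. It replaces the Ritz discretization by one that involves higher derivatives, additional unknowns or a dual norm.
\item \textbf{Solving the stationarity equations} $\nabla_\theta\cJ(u_\theta)=0$. These are the Galerkin equations on the tangent space of the network, and they make sense for every Morse index.
\end{itemize}

Hao, Hong and Jin \cite{HHJ} take the third view. They analyze the Gauss-Newton method as a root finder near a zero of the gradient, which they assume to exist and to be semiregular. Their problem class includes nonlinear equations, but the accuracy of their zero comes from its being the global minimizer of a coercive energy. This raises a basic question: \emph{does an accurate zero exist when the solution is unstable?}

For finite elements the answer is given by Schatz \cite{Schatz} and by Brezzi, Rappaz and Raviart \cite{BRR}, using a trial space that resolves the unstable directions. The tangent space of a trained network moves with $\theta$ and need not resolve them. A minimax argument gives a critical point with nearly the right energy. However, an indefinite energy can be nearly right at points far from the solution.

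Our main result, Theorem~\ref{thm:main}, answers the question for networks of any fixed depth in which every parameter is trained. Let $v$ be a nondegenerate solution of Morse index $p$, let $\lambda>0$ be the weight decay, and let $\epsilon_n$ be the best regularized $H^1$ error at width $n$. For each $\eta>0$ and all small $\epsilon_n$ and $\lambda$, we find at some width $n+O(1)$ a zero of index $p$, up to nullity, with
\[
\|u_\theta-v\|_{H^1}^2\le(1+\eta)\epsilon_n^2+C\lambda,\qquad \|u_\theta-v\|_{L^2}^2\le\eta\epsilon_n^2+C\lambda .
\]
No rank, conditioning or discrete inf-sup assumption is made, and $\lambda$ may be arbitrarily small. There is one restriction. The statement concerns the problems with data $(c+t,f+tv)$, all of which have the solution $v$, and it excludes a set of $t$ of measure at most $\eta$. This set depends on $n$ and $\lambda$ and may contain $t=0$.

Theorem~\ref{thm:gn} treats the given problem itself, under a resolution condition on the last hidden layer. It provides a zero of index $p$ and a convergent Gauss-Newton iteration. The condition holds if finitely many neurons are frozen. It also holds for fully trained $\mathrm{ReLU}^k$ networks with a suitable center of the weight decay, and with high probability for wide, fully trained shallow networks with a random center.

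The proof of Theorem~\ref{thm:main} rests on two observations. The derivative in $t$ of a minimax value is half the squared $L^2$ error of a critical point. Adding a few neurons traps that value between two best approximation errors. Its derivative, and hence the error, must then be small for most $t$.

Differentiating a monotone minimax value is Struwe's device \cite{Struwe,Jeanjean}, normally used to bound Palais-Smale sequences. Linking and homological minimax values are classical \cite{Rabinowitz,Chang,Viterbo}, and Lewin \cite{Lewin} used a minimax over a nonlinear trial set to define excited states in quantum chemistry. Theorem~\ref{thm:gn} combines Schatz's duality argument with variable projection \cite{GP}. The closest result of that kind is due to Magueresse and Badia \cite{MB}, who treat coercive linear problems.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:gn} defines the Gauss-Newton method for indefinite problems. Section~\ref{sec:zeros} proves the existence of accurate zeros. Section~\ref{sec:conv} analyzes the iteration. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:end}. Three auxiliary lemmas are collected in the Appendix.

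\section{Problem setup}\label{sec:setup}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $V=H^1(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for $L^2(\Omega)$, and identify bounded symmetric forms with self-adjoint operators. We assume throughout:
\begin{itemize}
\item[(A1)] $\cJ$ is a $C^2$ functional near $v\in V$, and $\cJ'(v)=0$.
\item[(A2)] $B=\cJ''(v)$ satisfies $|B(w,z)-\langle w,z\rangle|\le C_0\|w\|_0\|z\|_0$, with $C_0\ge1$.
\item[(A3)] $B$ is invertible, that is, $v$ is nondegenerate.
\end{itemize}
For a solution of \eqref{pde} with $c\in L^\infty$ and $f\in L^2$, the first two conditions hold if $g\in C^1$, $g'(v)$ is bounded, and $|g'(s)|\le C(1+|s|^{l-2})$ for some finite $l\ge2$ with $V\subset L^l$. By (A2), $B$ is a compact perturbation of the identity, so its Morse index $p$ is finite.

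Put $R(e)=\cJ(v+e)-\cJ(v)-\frac12B(e,e)$. For each $\kappa>0$ there is $r=r(\kappa)\in(0,1]$ such that
\begin{equation}\label{rem}
\|R''(e)\|\le\kappa,\quad \|R'(e)\|\le\kappa\|e\|,\quad |R(e)|\le\kappa\|e\|^2\qquad\text{for }\|e\|\le2r.
\end{equation}

Fix a depth $M\ge1$. A network of width $n$ is
\[
u_\theta(x)=a\cdot(x^{(M)},1),\qquad x^{(i)}=\sigma(W_ix^{(i-1)}+b_i)\in\R^n,\qquad x^{(0)}=x .
\]
The activation $\sigma$ is either a nonpolynomial $C^3$ function or $\mathrm{ReLU}^3$. This includes $\tanh$ and $\mathrm{ReLU}^k$ for $k\ge3$. We write $\theta=(a,\omega)\in\R^m$, where $\omega$ collects the hidden parameters. A \emph{block} is a fixed choice of hidden parameters, and its \emph{span} is the linear span of the components of $x^{(M)}$.

Sets of networks are generally not closed, so even a coercive energy may have no minimizer on them \cite{PRV,Zuazua}. We therefore use a weight decay of strength $\lambda>0$ and center $\xi=(\xi_a,\xi_\omega)$:
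\begin{equation}\label{loss}
L(\theta)=\cJ(u_\theta)-\cJ(v)+\frac\lambda2|\theta-\xi|^2 .
\end{equation}
The usual choice is $\xi=0$, and the constant $\cJ(v)$ plays no role in computations. By Lemma~\ref{lem:net}, $L$ is $C^2$. We measure errors by
\[
\cE(\theta)^2=\|u_\theta-v\|^2+\lambda|\theta-\xi|^2,\qquad
\epsilon_n^2=\min_{\text{width }n}\big(\|u_\theta-v\|^2+\lambda|\theta|^2\big).
\]
The number $\epsilon_n$ is nonincreasing in $n$. As $\lambda\to0$ it decreases to the best approximation error $\inf_\theta\|u_\theta-v\|$ at width $n$.

\section{Gauss-Newton method for indefinite variational problems}\label{sec:gn}
As in \cite{HHJ}, split the Hessian of $L$ as $\bH=\bJ+\boldsymbol Q$, where
\[
\bJ_{ij}=\cJ''(u_\theta)(\partial_iu_\theta,\partial_ju_\theta)+\lambda\delta_{ij},\qquad
\boldsymbol Q_{ij}=\cJ'(u_\theta)\,\partial_i\partial_ju_\theta .
\]
Here $\bJ$ may be indefinite. We show that the Gauss-Newton direction is still a descent direction once the equations for the output layer have been solved.

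Write $u_\theta=\Phi(\omega)a$. The set
\[
\cZ=\{z\in V:\ |\langle z,w\rangle|\le\|w\|_0\text{ for all }w\in V\}
\]
consists of the solutions of the Neumann problem for $-\Delta+1$ with data in the unit ball of $L^2$. It is compact in $V$. Define
\[
h(\omega)=\sup_{z\in\cZ}\min_a\big(\|z-\Phi(\omega)a\|^2+\lambda|a|^2\big)^{1/2},\qquad
\cE_*(\omega)=\min_a\cE(a,\omega).
\]
The quantity $h(\omega)$ plays the part of a mesh size.

\begin{lemma}\label{lem:out}
For each $\eta\in(0,1)$ there are $h_0,r_0>0$, independent of the network, of $\lambda$ and of $\xi$, such that the following holds whenever $h(\omega)\le h_0$ and $\cE_*(\omega)\le4r_0$.
\begin{itemize}
\item[(i)] The equation $\partial_aL(a,\omega)=0$ has exactly one solution $a(\omega)$ with $\cE\le16r_0$. Newton's method in $a$ converges to it from every start with $\cE\le3r_0$. At $\theta=(a(\omega),\omega)$,
\[
\cE(\theta)\le(1+\eta)\cE_*(\omega),\qquad |2L(\theta)-\cE_*(\omega)^2|\le\eta\,\cE_*(\omega)^2 .
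\]
\item[(ii)] At this $\theta$, the matrix $\bH_{aa}=\bJ_{aa}$ is nonsingular and has exactly $p$ negative eigenvalues. Also $\bJ$ is nonsingular, and $q=-\bJ^{-1}\nabla L$ satisfies $-\nabla L\cdot q\ge\frac\lambda2|q|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the space $\bV=V\times\R^m$, the form $\bB$ and the constants $C_1,\beta$ of Lemma~\ref{lem:schatz}. Let $\kappa\le\min\{\beta/8,1/(4C_0)\}$ be small, and put $h_0=\kappa/C_1$ and $r_0=r(\kappa)/16$. With $X(\theta)=(u_\theta-v,\theta-\xi)$ we have
\[
\cE=\|X\|,\qquad L=\tfrac12\bB(X,X)+R(X),
\]
where $R$ acts on the first component. As $a$ varies, $X(a,\omega)$ runs bijectively through an affine space with direction $Z=\{(\Phi(\omega)a,(a,0))\}$. Lemma~\ref{lem:schatz} applies to $Z$. It gives a point $\hat X$ of the affine space with $\bB(\hat X,Z)=0$ and
\[
\cE_*\le\|\hat X\|\le(1+3C_0\kappa)\cE_*\le r/2 .
\]

(i) For $Y\in Z$, the equation $\partial_aL=0$ at $\hat X+Y$ reads $Y=T(Y)$, where $T(Y)\in Z$ solves $\bB(T(Y),\cdot)=-R'(\hat X+Y)$ on $Z$. Consider the closed convex set $\{Y\in Z:\|\hat X+Y\|\le r\}$. By \eqref{rem} and \eqref{infsup}, $T$ has Lipschitz constant $\kappa/\beta$ there, and $\|T(Y)\|\le(\kappa/\beta)\|\hat X+Y\|\le r/2$. Thus $T$ is a contraction of this set.

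Its fixed point gives the unique solution $X^*$, and $\|X^*-\hat X\|\le2(\kappa/\beta)\|\hat X\|$. With \eqref{rem} and \eqref{schatz}, it follows that $\|X^*\|=(1+O(\kappa))\cE_*$ and $2L=(1+O(\kappa))\cE_*^2$. This proves the two estimates for small $\kappa$.

On the ball $\|X\|\le r$, the Hessians $\bB+R''$ differ from each other by at most $2\kappa$, and their restrictions to $Z$ have inverses of norm at most $2/\beta$. A Newton step therefore multiplies the distance to $X^*$ by at most $4\kappa/\beta\le1/2$. If the start has norm at most $3r_0$, then $\|X^*\|\le6r_0$, and all iterates have norm at most $15r_0<r$.

(ii) Let $\bB'=\bB+R''(X^*)$, and suppose that $Y\in\bV$ satisfies $\bB'(Y,Z)=0$. By \eqref{infsup}, $\|Y-\hat Y\|\le(\kappa/\beta)\|Y\|$, so $\|Y\|_0\le(2+1/\beta)\kappa\|Y\|$. For small $\kappa$, (A2) gives
\begin{equation}\label{pos}
\bB'(Y,Y)\ge\tfrac12\|Y\|^2 .
\end{equation}
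The form $\bB'$ has index $p$ on $\bV$, because the segment joining it to $\bB$ consists of invertible forms. It is nondegenerate on $Z$ and positive on the $\bB'$-orthogonal complement of $Z$. Hence it has index $p$ on $Z$, where its matrix is $\bJ_{aa}$. Since $u_\theta$ is linear in $a$, we have $\bH_{aa}=\bJ_{aa}$.

If the $a$-component of $\bJ q$ vanishes, then \eqref{pos} applies to $Y=X'(\theta)q$ and gives $q^T\bJ q\ge\frac\lambda2|q|^2$. This shows that $\bJ$ is nonsingular. It also applies to $q=-\bJ^{-1}\nabla L$, because $\partial_aL=0$.
\end{proof}

The method uses $r_0$ and a radius $\rho\in(0,\infty]$. Given an initial guess $\theta_{\rm in}$, solve $\partial_aL=0$ by Newton's method to obtain $\theta_0$. For $j=0,1,\dots$, compute
\begin{equation}\label{iter}
q_j=-\bJ(\theta_j)^{-1}\nabla L(\theta_j),
\end{equation}
and try $\tilde\theta=(\tilde a,\tilde\omega)=\theta_j+\tau q_j$ for $\tau=1,\frac12,\frac14,\dots$ as follows.
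\begin{enumerate}
\item Reject $\tau$ if $|\tilde\omega-\xi_\omega|\ge\rho$ or $\|u_{\tilde\theta}-u_{\theta_j}\|^2+\lambda|\tilde\theta-\theta_j|^2>r_0^2$.
\item Otherwise compute $a(\tilde\omega)$ by Newton's method, starting from $\tilde a$.
\item Accept $\theta_{j+1}=(a(\tilde\omega),\tilde\omega)$ if $L(\theta_{j+1})\le L(\theta_j)+\frac\tau4\nabla L(\theta_j)\cdot q_j$.
\end{enumerate}
Neither $p$ nor the unstable directions need to be known.

\section{Accurate zeros of $\nabla L(\theta)=0$}\label{sec:zeros}
In this section all parameters are trained, and nothing is assumed about $h(\omega)$. Put
\[
L_t(\theta)=L(\theta)+\frac t2\|u_\theta-v\|_0^2,\qquad B_t=B+t(\cdot,\cdot)_0 .
\]
For \eqref{pde}, $L_t$ is the loss of the problem with data $(c+t,f+tv)$. Fix an interval $I=[t_-,t_+]$ with $0$ in its interior on which $B_t$ is invertible. Then $B_t$ has index $p$ for all $t\in I$.

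\begin{definition}
A zero of $\nabla L_t$ is a \emph{$p$-zero} if the Hessian there has at most $p$ negative eigenvalues and at least $p$ nonpositive ones. It is \emph{regular} if the Hessian is nonsingular.
\end{definition}

A regular $p$-zero has Morse index exactly $p$. It is an isolated semiregular zero in the sense of \cite{HHJ}. We begin with a finite-dimensional form of Struwe's argument.

\begin{lemma}\label{lem:minimax}
Let $F,\psi\in C^2(\R^m)$, with $\psi\ge0$ and $F+t_-\psi$ bounded below, and put
\[
F_t=F+t\psi+\tfrac\lambda2|\cdot-\xi|^2 .
\]
Let $D$ be a closed $p$-dimensional ball. Let $\Gamma:D\to\R^m$ and $\Pi:\R^m\to\R^p$ be continuous, with $\Pi\circ\Gamma$ affine, injective and zero at an interior point of $D$. Suppose that for all $|\xi|\le1$,
\[
F_{t_+}\le\gamma_+\text{ on }\Gamma(D),\qquad F_{t_+}<0\text{ on }\Gamma(\partial D),\qquad F_{t_-}\ge\gamma_-\ge0\text{ on }\Pi^{-1}(0).
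\]
Let $\delta>0$. Then, for almost every $|\xi|\le1$ and all $t\in I$ outside a set of measure at most $\delta$, the function $F_t$ has a nondegenerate critical point of index $p$ at which
\[
F_t\le\gamma_+,\qquad \psi\le(\gamma_+-\gamma_-)/\delta .
\]
\end{lemma}

\begin{proof}
The sublevel sets $F_t^s=\{F_t\le s\}$ are compact and shrink as $t$ increases. For $p=0$ put $\gamma(t)=\min F_t$. For $p\ge1$, let $s_0<0$ be the maximum of $F_{t_+}$ on $\Gamma(\partial D)$. For $s\ge s_0$, the sphere $\Gamma|_{\partial D}$ defines a class in the reduced homology $\tilde H_{p-1}(F_t^s;\R)$. Let $\gamma(t)$ be the infimum of the $s$ for which this class vanishes.

The class vanishes for $s\ge\gamma_+$. For $s<\gamma_-$, the map $\Pi$ sends it to a generator of $\tilde H_{p-1}(\R^p\setminus\{0\};\R)$. So for every $p$, the function $\gamma$ is nondecreasing with values in $[\gamma_-,\gamma_+]$. It is therefore differentiable almost everywhere, and
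\begin{equation}\label{var}
\int_I\gamma'(t)\,dt\le\gamma_+-\gamma_- .
\end{equation}

Suppose that the critical points of $F_t$ in $F_t^{\gamma_++1}$ are nondegenerate, and hence finite in number. We claim that one of them has index $p$ and value $\gamma(t)$. This is clear for $p=0$. For $p\ge1$ and small $s>0$, the class is nonzero at level $\gamma(t)-s$ and zero at level $\gamma(t)+s$. The exact sequence of the pair gives $H_p(F_t^{\gamma(t)+s},F_t^{\gamma(t)-s};\R)\ne0$, and the claim follows from Lemma~\ref{lem:morse}.

The center $\xi$ enters $\nabla F_t$ only through the term $-\lambda\xi$. By Sard's theorem for $C^1$ maps of $\R^m$ into itself, for each $t$ and almost every $\xi$, all critical points of $F_t$ are nondegenerate. The set of pairs $(t,\xi)$ where this fails is $\sigma$-compact. By Fubini's theorem, for almost every $\xi$ nondegeneracy holds at almost every $t$.

Fix such a $\xi$, and such a $t$ in the interior of $I$ at which $\gamma$ is differentiable. The finitely many critical points in $F_t^{\gamma_++1}$ extend to $C^1$ branches $\theta_i(t')$ of nondegenerate critical points of constant index. By compactness, these branches contain all critical points in $F_{t'}^{\gamma_++1}$ when $t'$ is near $t$. By the claim, one branch of index $p$ satisfies $\gamma(t')=F_{t'}(\theta_i(t'))$ along a sequence $t'\to t$ with $t'\ne t$. By continuity the same identity holds at $t$. Taking difference quotients and using $\nabla F_t(\theta_i(t))=0$, we obtain
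\[
\gamma'(t)=\psi(\theta_i(t)).
\]
The lemma now follows from \eqref{var} and Markov's inequality.
\end{proof}

\begin{theorem}[Existence Theorem]\label{thm:main}
Assume (A1)--(A3). In the following statements, $N$, $C$ and $\epsilon_*>0$ do not depend on $n,\lambda,\xi$ or $\delta$.
\begin{itemize}
\item[(a)] There are $N,C,\epsilon_*$ with the following property. Let $0<\delta\le1$ and $\epsilon_n^2+\lambda\le\epsilon_*\delta$. Take the width $n+N$ and any center $|\xi|\le1$. Then, for all $t\in I$ outside a set of measure at most $\delta$, the gradient $\nabla L_t$ has a $p$-zero with
\[
\|u_\theta-v\|^2\le\frac C\delta\,(\epsilon_n^2+\lambda).
\]
\item[(b)] For each $\eta\in(0,1)$ there are $N,C,\epsilon_*$ with the following property. If $\epsilon_n^2+\lambda\le\epsilon_*$, there is a width $n'\in[n,n+N]$ such that, for any center $|\xi|\le1$ and all $t\in I$ outside a set of measure at most $\eta$, the gradient $\nabla L_t$ has a $p$-zero with
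\[
\|u_\theta-v\|^2\le(1+\eta)\epsilon_n^2+C\lambda,\qquad \|u_\theta-v\|_0^2\le\eta\epsilon_n^2+C\lambda .
\]
\end{itemize}
The excluded sets may depend on $n,\lambda$ and $\xi$. For almost every $\xi$, the zeros in (a) and (b) can be taken regular.
\end{theorem}

\begin{proof}
Enlarge $C_0$ so that (A2) holds for all $B_t$ with $t\in I$, and write $B_\pm=B_{t_\pm}$. Let $P$ be the orthogonal projection onto the negative spectral subspace of $B_-$, which we identify with $\R^p$.

Use Lemma~\ref{lem:net} to approximate a basis of the negative spectral subspace of $B_+$. This gives a block whose span contains a $p$-dimensional subspace $\cW_-$ on which $B_+$ is negative definite. Choose $\alpha\in(0,1]$ with
\[
B_+(y,y)\le-\alpha\|y\|^2\quad(y\in\cW_-),\qquad B_-(e,e)\ge\alpha\|e\|^2\quad(Pe=0).
\]
Since $B_-\le B_+$, the projection $P$ is injective on $\cW_-$. Let $0<\kappa\le\min\{\alpha/8,1/(4C_0)\}$. Constants $C$ below do not depend on $\kappa$, while constants $C_\kappa$ may.

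\emph{Step 1: a globally defined loss.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[3,\infty)$. With $r=r(\kappa)$, put
\[
\tilde R(e)=\chi(\|e\|^2/r^2)R(e)+(\|e\|^2-1)_+^3 .
\]
Then $\tilde R(e)\ge-\kappa\|e\|^2$ for all $e$, and $\tilde R(e)\le\kappa\|e\|^2$ for $\|e\|\le1$. Writing $e=u_\theta-v$, define
\[
F_t(\theta)=\tfrac12B_t(e,e)+\tilde R(e)+\tfrac\lambda2|\theta-\xi|^2,\qquad \Pi(\theta)=Pe .
\]
The first two terms are together bounded below, so $F_t$ has the form required in Lemma~\ref{lem:minimax}, with $\psi=\frac12\|e\|_0^2$. It equals $L_t$ where $\|e\|\le r$. Moreover,
\begin{align}
2F_t&\ge(1-2\kappa)\cE^2-C_0\|e\|_0^2&&\text{for all }\theta,\label{garding}\\
2F_{t_-}&\ge(1-2\kappa/\alpha)\big(B_-(e,e)+\lambda|\theta-\xi|^2\big)\ge0&&\text{if }Pe=0.\label{lower}
\end{align}

\emph{Step 2: proof of (a) for almost every $\xi$.} Fix $\kappa$, and let $N$ be the width of the block above. Let $\bar\theta$ attain $\epsilon_n$, and put $\bar e=u_{\bar\theta}-v$. There is $\bar w\in\cW_-$ such that $\hat e=\bar e+\bar w$ satisfies $B_+(\hat e,\cW_-)=0$, and $\|\bar w\|\le C\|\bar e\|$. With the notation of Lemma~\ref{lem:net}, set
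\[
D=\{y\in\cW_-:\|y\|\le\tfrac12\},\qquad \Gamma(y)=\bar\theta\oplus(\bar w+y).
\]
The error at $\Gamma(y)$ is $\hat e+y$. For small $\epsilon_*$ it has norm at most $1$, and $\Pi\Gamma(y)=P\hat e+Py$ vanishes at an interior point of $D$. Also $|\Gamma(y)-\xi|^2\le(1+\kappa)|\bar\theta|^2+C_\kappa$. Using $B_+(\hat e,y)=0$ and $4\kappa\le\alpha/2$, we obtain
\begin{equation}\label{upper}
\begin{gathered}
2F_{t_+}(\Gamma(y))\le2\gamma_+-\tfrac\alpha2\|y\|^2,\\
2\gamma_+:=B_+(\hat e,\hat e)+4\kappa\|\hat e\|^2+(1+\kappa)\lambda|\bar\theta|^2+C_\kappa\lambda .
\end{gathered}
\end{equation}
Thus $\gamma_+\le C_\kappa(\epsilon_n^2+\lambda)$, and $F_{t_+}<0$ on $\Gamma(\partial D)$ for small $\epsilon_*$.

By \eqref{lower}, Lemma~\ref{lem:minimax} applies with $\gamma_-=0$. Its critical point has $\|e\|_0^2\le2\gamma_+/\delta$, so \eqref{garding} gives $\cE^2\le C_\kappa(\epsilon_n^2+\lambda)/\delta$. For small $\epsilon_*$ we have $\cE\le r/2$, and the point is a regular $p$-zero of $\nabla L_t$.

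\emph{Step 3: proof of (b) for almost every $\xi$.} We make $\gamma_+-\gamma_-$ much smaller than $\epsilon_n^2$, up to $C_\kappa\lambda$. Enlarge the block so that its span $\cW\supset\cW_-$ satisfies the hypothesis of Lemma~\ref{lem:schatz}, with $m=0$, for both $B_+$ and $B_-$. Let $N_1$ be its width, and put $n_j=n+2jN_1$. Since $\epsilon_{n_j}$ is nonincreasing, there is $0\le j<\lceil1/\kappa\rceil$ with
\begin{equation}\label{pigeon}
\epsilon_{n_j}^2-\epsilon_{n_{j+1}}^2\le\kappa\epsilon_n^2 .
\end{equation}
We work at the width $n'=n_j+N_1$, so $N=2N_1\lceil1/\kappa\rceil$ suffices.

Repeat the construction of Step 2, with $\bar\theta$ attaining $\epsilon_{n_j}$ and with $\bar w\in\cW$ chosen so that $B_+(\hat e,\cW)=0$. By \eqref{upper} and \eqref{schatz},
\begin{equation}\label{sharpup}
2\gamma_+\le(1+C\kappa)\epsilon_{n_j}^2+C_\kappa\lambda .
\end{equation}

For the lower bound, let $\theta$ have width $n'$ and satisfy $Pe=0$. Choose $w\in\cW$ so that $e'=e+w$ satisfies $B_-(e',\cW)=0$. By \eqref{schatz}, $\|w\|\le3\|e\|$ and $\|e'\|_0\le\kappa\|e'\|$. If $\phi$ is a unit eigenvector of $B_-$ with eigenvalue $\mu<0$, then
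\[
(1-\mu)|\langle\phi,e'\rangle|=|\langle\phi,e'\rangle-B_-(\phi,e')|\le C_0\|e'\|_0 .
\]
Hence $\|Pw\|=\|Pe'\|\le C\kappa\|e'\|$, and
\[
B_-(e,e)=B_-(e',e')+B_-(w,w)\ge(1-\kappa)\|e'\|^2-C_0\|Pw\|^2\ge(1-C\kappa)\|e'\|^2 .
\]
Now $e'$ is the error of $\theta\oplus w$, a network of width $n_{j+1}$. If $\|e\|\le1$, this gives
\[
\epsilon_{n_{j+1}}^2\le\|e'\|^2+(1+\kappa)\lambda|\theta-\xi|^2+C_\kappa\lambda .
\]
For small $\kappa$, \eqref{lower} therefore yields
\begin{equation}\label{sharplow}
2F_{t_-}(\theta)\ge(1-C\kappa)\epsilon_{n_{j+1}}^2-C_\kappa\lambda .
\end{equation}
If $\|e\|>1$, then \eqref{lower} gives $2F_{t_-}\ge3\alpha/4\ge\epsilon_n^2$ for small $\epsilon_*$, so \eqref{sharplow} still holds.

Let $2\gamma_-$ be the positive part of the right side of \eqref{sharplow}. By \eqref{pigeon} and \eqref{sharpup}, $2(\gamma_+-\gamma_-)\le C\kappa\epsilon_n^2+C_\kappa\lambda$. Lemma~\ref{lem:minimax} with $\delta=\eta$, followed by \eqref{garding}, gives a critical point with
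\[
\|e\|_0^2\le\frac{C\kappa\epsilon_n^2+C_\kappa\lambda}{\eta},\qquad
\cE^2\le\Big(1+\frac{C\kappa}\eta\Big)\epsilon_n^2+\frac{C_\kappa\lambda}\eta .
\]
Choose $\kappa$ with $C\kappa\le\eta^2$, and then $\epsilon_*$ so small that $\cE\le r/2$. The point is again a regular $p$-zero of $\nabla L_t$.

\emph{Step 4: every $\xi$.} Take centers $\xi_i\to\xi$ in the unit ball to which the previous steps apply, with excluded sets $T_i$. By Fatou's lemma, $\liminf T_i$ obeys the same bound on its measure. Any other $t$ lies outside infinitely many $T_i$. The corresponding zeros are bounded, because $\cE\le r/2$. A limit point is a zero for the center $\xi$ and satisfies the same estimates. It is a $p$-zero by continuity of the eigenvalues of the Hessian.
\end{proof}

Part (a) transfers approximation rates to exact zeros for almost every coefficient.

\begin{corollary}
Suppose that the best approximation error at width $n$ is $O(n^{-s})$, with $s>0$. Take $\xi=0$, and for $n=2^j$ take any $\lambda$ so small that $\epsilon_n^2+\lambda=O(n^{-2s})$. Then, for almost every $t\in I$ and all large $j$, the gradient $\nabla L_t$ has a $p$-zero at width $n+N$ with error $O(n^{-s}\log n)$.
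\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $\delta=j^{-2}$, and use the Borel-Cantelli lemma.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
\subsection{Gauss-Newton method}
We return to $t=0$ and allow any center $\xi$. The \emph{resolution condition} is
\begin{equation}\label{res}
h(\omega)\le h_0\qquad\text{whenever }|\omega-\xi_\omega|<\rho .
\end{equation}

\begin{theorem}[Convergence Theorem]\label{thm:gn}
Assume (A1)--(A3). For each $\eta\in(0,1)$ there are $h_0,r_0>0$, independent of the network, of $\lambda$ and of $\xi$, with the following property. Suppose that \eqref{res} holds and that
\[
\cE(\theta_{\rm in})\le r_0,\qquad 2\cE(\theta_{\rm in})<\rho\sqrt\lambda .
\]
\begin{itemize}
\item[(i)] $\nabla L$ has a zero of Morse index exactly $p$ with $\cE\le(1+\eta)\min_\theta\cE(\theta)$.
\item[(ii)] The method of Section~\ref{sec:gn} is well defined, $\cE(\theta_j)\le(1+\eta)\cE(\theta_{\rm in})$ for all $j$, and $\nabla L(\theta_j)\to0$.
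\item[(iii)] If $\xi$ lies outside a null set, which depends on the network and on $\lambda$, then $\theta_j$ converges R-linearly to a regular zero.
\end{itemize}
\end{theorem}

\begin{proof}
Take $h_0,r_0$ from Lemma~\ref{lem:out} with $\eta/4$ in place of $\eta$. The function $\cE_*$ is continuous, so
\[
U=\{\omega:\ |\omega-\xi_\omega|<\rho,\ \cE_*(\omega)<4r_0\}
\]
is open. By the implicit function theorem, $a(\omega)$ is $C^1$ on $U$. The reduced loss $\ell(\omega)=L(a(\omega),\omega)$ has gradient $\partial_\omega L(a(\omega),\omega)$ and is thus $C^2$.

Let $S=\{\omega\in U:\ell(\omega)\le\ell(\omega_{\rm in})\}$. For $\omega\in S$, Lemma~\ref{lem:out}(i) gives
\begin{equation}\label{trap}
\cE_*(\omega)\le\cE(a(\omega),\omega)\le\frac{(1+\eta/4)^{3/2}}{(1-\eta/4)^{1/2}}\,\cE_*(\omega_{\rm in})\le(1+\eta)\cE(\theta_{\rm in}).
\end{equation}
Since $\cE_*(\omega)\ge\sqrt\lambda|\omega-\xi_\omega|$, the set $\{\cE_*\le2\cE(\theta_{\rm in})\}$ is a compact subset of $U$. It contains $S$, so $S$ is compact.

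(i) The hypotheses remain true if $\theta_{\rm in}$ is replaced by a minimizer of $\cE$. A minimizer of $\ell$ on $S$ minimizes $\ell$ on $U$, so it gives a zero of $\nabla L$ that satisfies \eqref{trap}. There the Schur complement of $\bH_{aa}$ in $\bH$ is $\nabla^2\ell\ge0$. Hence $\bH$ has the same index as $\bH_{aa}$, namely $p$.

(ii) Suppose that $\omega_j\in S$. A trial point that passes the first test has $\cE\le3r_0$, so $\tilde\omega\in U$ and the Newton solve converges. By Lemma~\ref{lem:out}(ii),
\[
-\nabla L(\theta_j)\cdot q_j\ge\tfrac\lambda2|q_j|^2,\qquad
\tfrac\lambda2|q_j|\le|\nabla L(\theta_j)|\le\|\bJ(\theta_j)\|\,|q_j| .
\]
Since $\partial_aL(\theta_j)=0$, the number $\nabla L(\theta_j)\cdot q_j$ is the derivative of $\ell$ along the $\omega$-component of $q_j$. Taylor's formula on a compact neighborhood of $S$ in $U$ gives $\tau_*>0$, independent of $j$, such that every $\tau\le\tau_*$ passes all tests. Thus $\omega_{j+1}\in S$ and
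\begin{equation}\label{decr}
L(\theta_j)-L(\theta_{j+1})\ge c_*|\nabla L(\theta_j)|^2
\end{equation}
for some $c_*>0$. Summing over $j$ and using \eqref{trap} proves (ii).

(iii) By Sard's theorem, as in Lemma~\ref{lem:minimax}, all zeros are regular for almost every $\xi$. The sequence $\theta_j$ is bounded and $|\theta_{j+1}-\theta_j|\to0$, so its set of limit points is connected. This set consists of isolated zeros, so it is a single point $\theta^*$. For large $j$,
\[
0\le L(\theta_j)-L(\theta^*)\le C|\theta_j-\theta^*|^2\le C'|\nabla L(\theta_j)|^2 .
\]
By \eqref{decr}, $L(\theta_j)-L(\theta^*)$ decays geometrically. Then so do $|\nabla L(\theta_j)|$ and $|\theta_j-\theta^*|$.
\end{proof}

The proof does not use smallness of $\boldsymbol Q$. The rate in (iii) may depend on the network and on $\lambda$, and the limit need not be the zero in (i).

\subsection{Frozen, rescaled and random neurons}

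\begin{lemma}\label{lem:res}
For each $h_0>0$ there are $N$ and $\lambda_0,\nu>0$ such that, for $\lambda\le\lambda_0$ and all $n$, condition \eqref{res} holds in the following cases.
\begin{itemize}
\item[(i)] A network of width $n$ is placed beside a suitable block of width $N$, of which only the output weights are trained. Here $\rho=\infty$, and $\min\cE\le\epsilon_n$ for $\xi=0$.
\item[(ii)] The activation is $\mathrm{ReLU}^k$, the width is $n+N$, all parameters are trained, and $\rho<\infty$ is arbitrary. The center is chosen in terms of $h_0,n,\rho$, and $\min\cE\le\epsilon_n$.
\item[(iii)] There is one hidden layer of width $n$, all parameters are trained, and $\xi_\omega$ is a standard Gaussian vector. Here $\rho^2=\nu n$, and \eqref{res} holds with probability at least $1-Ne^{-\nu n}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:net}, some block approximates every $z\in\cZ$ within $h_0/4$, with output weights bounded by a constant $A_0$. Let $N$ be its width, and choose $\lambda_0$ with $A_0\sqrt{\lambda_0}\le h_0/4$. Then $h(\omega)\le h_0$ whenever $N$ components of the last hidden layer are sufficiently close in $V$ to those of the block. This proves (i).

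(ii) Let $\bar\omega$ consist of the block and zeros elsewhere. Then $h\le h_0$ on a ball of some radius $\delta$ about $\bar\omega$. For $s\ge1$, let $T_s$ multiply each $W_i$ by $s$ and each $b_i$ by $s_i$, where $s_1=s$ and $s_{i+1}=ss_i^k$. By homogeneity, $T_s$ multiplies $x^{(M)}$ by $s_M^k\ge1$, so $h(T_s\omega)\le h(\omega)$. Also $\|T_s^{-1}\|\le1/s$. Thus \eqref{res} holds for $\xi=(0,T_s\bar\omega)$ once $s\ge\rho/\delta$. To see that $\min\cE\le\epsilon_n$, put a network attaining $\epsilon_n$ in the $n$ free neurons of each layer, and leave the other parameters at the center.

(iii) We may assume that the neurons $\bar\omega_1,\dots,\bar\omega_N\in\R^{d+1}$ of the block are distinct. Choose $\delta$ so that the balls of radius $2\delta$ about them are disjoint, and so that $h\le h_0$ whenever each of these balls contains a neuron. Let $\pi_0>0$ be the least Gaussian measure of the concentric balls of radius $\delta$.

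By Chernoff's bound, with probability at least $1-Ne^{-\pi_0n/8}$, each smaller ball contains the centers of at least $\pi_0n/2$ neurons. If $|\omega-\xi_\omega|^2<\delta^2\pi_0n/2$, then in each ball one of these neurons is within $\delta$ of its center. Take $\nu=\pi_0\min\{\delta^2/2,1/8\}$.
\end{proof}

Lemma~\ref{lem:out} and Theorem~\ref{thm:gn} use only that $u_\theta=\Phi(\omega)a$ with $\Phi$ of class $C^2$, so they cover all three cases. In cases (i) and (ii), once $\epsilon_n\le r_0$, we obtain for \emph{every} nondegenerate solution a zero of index $p$ with error at most $(1+\eta)\epsilon_n$. In case (iii), rates of nonlinear approximation are preserved.

\begin{corollary}\label{cor:rand}
Suppose that for every $n$ there is a shallow network of width $n$ with $\|u_\theta-v\|\le An^{-s}$ and $|\theta|^2\le An$, where $s>0$. Let $\xi_\omega$ be standard Gaussian and $|\xi_a|\le1$. Let $\lambda=C_2n^{-2s-1}$ with $C_2$ large enough. Then, with probability tending to one, the fully trained shallow network of width $n$ has a zero of $\nabla L$ of index $p$ with error $O(n^{-s})$.
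\end{corollary}

\begin{proof}
Let $n_1=\lfloor\mu n\rfloor$ with $\mu>0$ small. Form $\theta_{\rm in}$ from the approximant of width $n_1$, leaving the other neurons at their centers with zero output weights. By the law of large numbers, with probability tending to one,
\[
|\theta_{\rm in}-\xi|^2\le(2A+4(d+1))n_1+2\le\nu n/10 .
\]
For large $C_2$ we also have $A^2n_1^{-2s}\le\lambda\nu n/10$. Hence $\cE(\theta_{\rm in})^2\le\lambda\nu n/5=O(n^{-2s})$. Now apply Lemma~\ref{lem:res}(iii) and Theorem~\ref{thm:gn}(i).
\end{proof}

For $v$ in the variation space of $\mathrm{ReLU}^k$, the hypothesis holds with $s=\frac12+\frac{2k-1}{2d}$ \cite{SX,SHJHX}.

\section{Examples}\label{sec:ex}

\begin{example}[Helmholtz equation]
Take $g=0$ and $c=-\mu$ in \eqref{pde}, where $\mu>0$ is not a Neumann eigenvalue of $-\Delta$. The energy is unbounded below, and $p$ is the number of eigenvalues below $\mu$. Theorems~\ref{thm:main} and~\ref{thm:gn} both apply. Since $R=0$, the proof of Lemma~\ref{lem:out} works for every $r_0$, and each output layer solve is one linear system.
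\end{example}

\begin{example}[Transition states and excited states]
For $d\le3$ and $g(v)=\pm v^3$, every bounded nondegenerate solution of \eqref{pde} satisfies (A1)--(A3), whatever its index. Next, let $\mu_j<\mu$ be the $j$th Neumann eigenvalue of $-\Delta+c$, assumed simple, with $L^2$-normalized eigenfunction $\phi_j$. Then $v=(\mu-\mu_j)^{1/2}\phi_j$ is a critical point of
\[
\cJ(w)=\frac12\int_\Omega\big(|\nabla w|^2+(c-\mu)w^2\big)dx+\frac14\|w\|_0^4 .
\]
Here $B(w,w)=\int_\Omega(|\nabla w|^2+(c-\mu_j)w^2)\,dx+2(v,w)_0^2$, so Theorem~\ref{thm:gn} applies with $p=j-1$.
\end{example}

\begin{example}[Why some coefficients are excluded]
Let $v=0$ in $\R^3$, and take the energy $\frac12(-w_1^2+w_2^2+w_3^2)+\frac t2|w|^2$ with $\lambda=0$ and small $t$. Consider the trial surface
\[
u(y,s)=\big(y,\ y\varphi(s),\ \epsilon(2+\cos s)\big),\qquad \varphi(s)=1-\cos^3s .
\]
At $s=0$ it contains a line in the unstable direction at distance $3\epsilon$ from $v$, as in Step 2 of the proof of Theorem~\ref{thm:main}. The zeros with $y=0$ have index $0$ or $2$. Those with $y\ne0$ solve
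\[
\varphi^2=\frac{1-t}{1+t},\qquad 3y^2\varphi\cos^2s=\epsilon^2(2+\cos s).
\]
For small $t\ne0$ they have index one and $|y|\sim\sqrt{2/3}\,\epsilon|t|^{-1/3}$. For $t=0$ there are none. Good approximation together with the unstable directions is therefore not enough to give a zero of the right index at every $t$. This surface is not a neural network.
\end{example}

\section{Conclusions}\label{sec:end}
The Ritz discretization by neural networks can approximate nondegenerate solutions of every Morse index nearly as well as the networks themselves allow. For fully trained networks with arbitrarily small weight decay, we proved this outside a small set of values of one coefficient. Under the resolution condition it holds for every coefficient, and a safeguarded Gauss-Newton method is stable and generically convergent.

We do not know whether the excluded set in Theorem~\ref{thm:main} can be removed for networks, or whether its zeros attract the Gauss-Newton iteration without \eqref{res}. We have not treated quadrature errors. The variational structure is essential to the proofs. For nonsymmetric problems, the Galerkin equations on rank-one tensors can already have only the zero solution \cite[Example 2.1]{CEL}.

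\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
The first lemma lists the properties of networks used above.

\begin{lemma}\label{lem:net}
\begin{itemize}
\item[(i)] The map $\theta\mapsto u_\theta\in V$ is $C^2$.
\item[(ii)] For every compact subset of $V$ and every $\delta>0$, there is a block whose span is within $\delta$ of each point of that subset.
\item[(iii)] Let a block have width $N$ and span $\cW$. For $\theta$ of width $n$ and $w\in\cW$, there is a parameter $\theta\oplus w$ of width $n+N$, affine in $w$, with
\[
u_{\theta\oplus w}=u_\theta+w,\qquad |\theta\oplus w|^2\le|\theta|^2+C(1+\|w\|^2),
\]
where $C$ depends only on the block.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For finite $l>\max\{d,2\}$, the space $W^{1,l}(\Omega)$ is a Banach algebra contained in $V$. The map $z\mapsto\sigma''(z)$ is continuous on it, because $\sigma''$ is either $C^1$ or a multiple of the positive part. Taylor's formula with integral remainder shows that $z\mapsto\sigma(z)$ is $C^2$ on this algebra. Now compose the layers.

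(ii) The span of the functions $\sigma(w\cdot x+b)$ is dense in $C^1$ on compact sets \cite[Theorem 4.1]{Pinkus}, and hence in $V$. To add a layer, choose $s$ with $\sigma'(s)\ne0$, and replace an output $y$ by $(\sigma(s+\tau y)-\sigma(s))/(\tau\sigma'(s))$. This uses two neurons and tends to $y$ in $C^1(\bar\Omega)$ as $\tau\to0$. Approximate each point of a finite $\delta/2$-net within $\delta/2$ in this way, and place the resulting blocks side by side.

(iii) Place the block beside the network, with zero weights between them. Choose its output weights by a fixed linear right inverse of the map from output weights onto $\cW$.
\end{proof}

The next lemma is Schatz's argument \cite{Schatz}, in a space that includes the weight decay. For $m\ge0$, give $\bV=V\times\R^m$ the norm $\|(w,q)\|^2=\|w\|^2+\lambda|q|^2$. Put $\|(w,q)\|_0=\|w\|_0$ and $\bB((w,q),(z,q'))=B(w,z)+\lambda q\cdot q'$.

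\begin{lemma}\label{lem:schatz}
Let $B$ satisfy (A2) and (A3), and put
\[
C_1=(1+C_0)(1+C_0\|B^{-1}\|),\qquad \beta=\frac1{3\max\{1,\|B^{-1}\|\}} .
\]
Let $0<\kappa\le1/(4C_0)$, and let $Z\subset\bV$ be a finite-dimensional subspace within $\kappa/C_1$ of each point of $\cZ\times\{0\}$. Then for each $X\in\bV$ there is a unique $\hat X\in X+Z$ with $\bB(\hat X,Z)=0$, and
\begin{equation}\label{schatz}
\begin{gathered}
\|\hat X\|_0\le\kappa\|\hat X\|,\qquad \big|\bB(\hat X,\hat X)-\|\hat X\|^2\big|\le\kappa\|\hat X\|^2,\\
\|\hat X\|\le(1+3C_0\kappa)\|X\| .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{infsup}
\sup_{Y'\in Z,\ \|Y'\|\le1}\bB(Y,Y')\ge\beta\|Y\|\qquad(Y\in Z).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\hat X=(w,q)\in X+Z$ satisfies $\bB(\hat X,Z)=0$. For $\|\zeta\|_0\le1$, let $z$ solve $B(z,\cdot)=(\zeta,\cdot)_0$. By (A2), $z\in(1+C_0\|B^{-1}\|)\cZ$. Hence some $Y\in Z$ is within $\kappa/(1+C_0)$ of $(z,0)$, and
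\[
(\zeta,w)_0=\bB((z,0)-Y,\hat X)\le\kappa\|\hat X\| .
\]
This is the first estimate, and the second follows from (A2). The third follows from
\[
(1-\kappa)\|\hat X\|^2\le\bB(\hat X,\hat X)=\bB(\hat X,X)\le(1+C_0\kappa)\|\hat X\|\,\|X\| .
\]
Taking $X=0$ shows that $\bB$ is nondegenerate on $Z$, which gives existence and uniqueness.

For \eqref{infsup}, let $X=\bB^{-1}Y$ and $Y'=X-\hat X\in Z$. Then $\bB(Y,Y')=\|Y\|^2$ and $\|Y'\|\le3\|X\|\le\|Y\|/\beta$.
\end{proof}

The last lemma is a standard fact of Morse theory.

\begin{lemma}[{\cite[Chapter I, Section 4]{Chang}}]\label{lem:morse}
Let $F\in C^2(\R^m)$ have compact sublevel sets. Suppose that $[\gamma-s,\gamma+s]$ contains no critical value other than possibly $\gamma$, and that all critical points with value $\gamma$ are nondegenerate. Then the dimension of $H_p(\{F\le\gamma+s\},\{F\le\gamma-s\};\R)$ equals the number of these points with index $p$.
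\end{lemma}

\end{document}
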